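# Comparing Survival Curves Without Cycles: Quantile Tests and the Exact Cost of Coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based analyses of survival trials keep their power whatever the baseline curve, but they can prefer B to A, C to B and A to C. Comparisons of a summary of each arm, such as the restricted mean, never do so, but their power depends on the baseline. We determine how far the two advantages can be combined. Call a test coherent if it is valid for some notion of "better" that has no cycles. At every sample size, the power that a coherent test guarantees over all baselines is matched, against all alternatives at once, by a rank test for one fixed quantile. Hence no coherent test guarantees power above its level against both a purely early and a purely late benefit. Under proportional hazards without censoring, the largest efficiency relative to the log-rank test that can be guaranteed is exactly $\max_{x>0}x^2/(e^x-1)\approx0.648$. Under right censoring the same ceiling holds for every differentiable summary, and an explicit censoring-weighted quantile guarantees about $0.642$. We also find the exact margins at which early and late Mann–Whitney effects, and the Cox hazard ratio, stop producing cycles.

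## 1 Introduction

A trial compares two treatments, but its conclusion enters a longer sequence of comparisons. The winner becomes the control arm of the next trial and is compared indirectly with treatments it never met. This practice presupposes that "better" has no cycles. Under proportional hazards the hazard ratio has this property, and the log-rank test is efficient. When curves diverge only early, diverge only late, or cross, it is no longer clear that one analysis can offer both.

One line of work compares the arms through ranks. It includes weighted log-rank tests and pairwise probabilities. Langthaler, Ma and Beck (2026) split the Mann–Whitney effect at the median of the treatment arm, which gives separate early and late effects. Without censoring, such methods are unaffected by a change of time scale, so their power does not depend on the baseline. They can, however, be intransitive. For the Mann–Whitney effect this goes back to Steinhaus and Trybuła (1959), and the limiting margin $3/4$ for long cycles to Usiskin (1964) and Trybuła (1965). Gillen and Emerson (2007) exhibited cycles for weighted log-rank statistics.

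A second line compares a summary of each arm, such as the restricted mean survival time (Royston and Parmar 2013), a weighted area under the curve (Pepe and Fleming 1989) or the average hazard (Uno and Horiguchi 2023). With a fixed horizon or weight, these comparisons cannot cycle. Conversely, Lumley and Gillen (2016) showed that, under regularity conditions, transitive tests compare such summaries. Chambers (2007) and Rostek (2010) characterized quantiles axiomatically among ordinal ways of ranking distributions. The efficiency of particular summaries has been studied by Tian et al. (2018) and Meng, Tian and Uno (2026). These results leave open whether some better summary, or some partial ordering, could keep the power of the log-rank test at every baseline.

We show that none can, and we determine the best that is possible. Theorem 1 classifies the stable rank-based criteria: each either forces one fixed quantile to move in a fixed direction, or leads from any survival curve to any other through a chain of "improvements". Theorem 2 extends the role of quantiles to all tests and all sample sizes, with no assumption of invariance, monotonicity or smoothness. Theorem 3 gives the exact local power region. Theorem 4 treats censoring.

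Two known ideas enter the proofs. Closed improving paths are the classical obstruction to a utility function (Hurwicz and Richter 1979) or a time function (Hawking 1969). Ramsey's theorem has been used to replace general procedures by order-based ones (Moran, Snir and Manber 1985; Diakonikolas, Kane and Nikishkin 2015). The main new step is an exact condition for the existence of closed improving paths of survival curves.

### Motivating Example

The early and late effects $\theta_\le$ and $\theta_>$ of Langthaler, Ma and Beck (2026) equal $1/4$ and $3/4$ when the arms agree. Under proportional hazards with ratio $0.75$ they are about $0.3129$ and $0.8299$. Suppose that a new treatment replaces the standard only if its true effects satisfy both $\theta_\le>0.32$ and $\theta_>>0.83$.

By Proposition 1 below, six successive replacements can obey this rule while one-year mortality takes the values

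$$1\%,\quad 33\%,\quad 51\%,\quad 67\%,\quad 75\%,\quad 83\%,\quad 99\%.$$

Each treatment postpones most deaths slightly and moves some others into the first year. No sampling error is involved. The results below identify which rules exclude such chains and how much power they must give up.

## 2 Statistical Model

The event times are $T_1,\dots,T_{n_1}\sim F$ under control and $U_1,\dots,U_{n_2}\sim G$ under treatment, all independent, and $N=n_1+n_2$. The event is adverse. Both distributions belong to the class $\mathcal F$ of distribution functions on $(0,\infty)$ with a positive $C^\infty$ density.

Let $\Gamma$ be the group of increasing $C^\infty$ diffeomorphisms of $(0,1)$. Let $\Gamma_c$ be the subgroup of maps that equal the identity outside a compact interval. We describe a pair $(F,G)$ by its *baseline* $F$ and its *effect curve*

$$R=G\circ F^{-1}\in\Gamma .$$

The treatment increases the $p$-quantile exactly when $R(p)<p$. Proportional hazards with ratio $\eta$ corresponds to $R(u)=1-(1-u)^\eta$.

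Until Section 2.5, tests may use the uncensored times. Independent censoring with any given distributions can be simulated from these, so the upper bounds on power also hold for censored data. Statements that a bound is attained refer to uncensored data.

### 2.1 Superiority criteria

**Definition 1.** A *criterion* is a relation $\succ$ on $\mathcal F$, where $G\succ F$ is read as "$G$ is better than $F$". A *chain* from $F_0$ to $F_m$ is a sequence with $F_i\succ F_{i-1}$ for $i=1,\dots,m$, where $m\ge1$. The criterion is *coherent* if no chain ends where it began.

The criterion $\mu(G)>\mu(F)$ is coherent for every real summary $\mu$. So is the requirement that several summaries all improve. Any effect measure satisfying the consistency equation of indirect comparisons, $\Delta(F_0,F_2)=\Delta(F_0,F_1)+\Delta(F_1,F_2)$, gives the coherent criterion $\Delta>0$.

**Definition 2.** A criterion is

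- *rank-based* if the truth of $G\succ F$ depends only on $G\circ F^{-1}$;
- *stable* if, for every $F$, the set $\{G:G\succ F\}$ is open in $\mathcal F$ for the total variation distance;
- *anchored at* $p\in(0,1)$ if $G\succ F$ always implies $G^{-1}(p)>F^{-1}(p)$, or always implies $G^{-1}(p)<F^{-1}(p)$.

**Theorem 1 (Dichotomy).** For a stable rank-based criterion, exactly one of the following holds.

1. It is anchored at some $p\in(0,1)$.
2. For all $F,G\in\mathcal F$ there is a chain from $F$ to $G$.

In particular, it is coherent if and only if it is anchored.

*Proof.* See Section S1.1.

### 2.2 Interpretation and Special Cases

In the second case of Theorem 1, knowing that a treatment emerged from a sequence of true improvements places no restriction on its survival curve. To find out which case applies, it suffices to examine one quantile at a time.

With $P=F\circ G^{-1}$, the early and late Mann–Whitney effects are

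$$\theta_\le=2\int_0^{1/2}P(u)\,du,\qquad \theta_>=2\int_{1/2}^1P(u)\,du .$$

Their average is the Mann–Whitney effect, and $\theta_>-\theta_\le$ is the overlap index.

**Proposition 1.** Let $1/4\le a<1$ and $3/4\le b<1$. The criterion "$\theta_\le>a$ and $\theta_>>b$" is coherent if and only if $a\ge1/2$ or $b\ge7/8$. Moreover, put $\rho(0)=0$ and

$$\rho(u)=\begin{cases}\max\left\{0,\;1-\dfrac{1-a}{2u}\right\},&0<u\le1/2,\\[2mm] \max\left\{a,\;1-\dfrac{1-b}{2u-1}\right\},&1/2<u<1.\end{cases}$$

For $t>0$ and $y,u\in(0,1)$, a chain with $F_0(t)=y$ and $F_m(t)=u$ exists if and only if $y>\rho^m(u)$, where $\rho^m$ is the $m$-th iterate.

*Proof.* See Section S1.5.

Write $S_F=1-F$. With equal allocation and no censoring, the Cox estimator of the hazard ratio converges to the root $\eta(F,G)$ of

$$\int\frac{\eta S_G}{S_F+\eta S_G}\,d(F+G)=1 \tag{1}$$

(Struthers and Kalbfleisch 1986).

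**Proposition 2.** Let $0<\eta\le1$. The criterion $\eta(F,G)<\eta$ is coherent if and only if, for some $q\in(0,1)$,

$$\eta\log\frac{1+\eta}{q+\eta}-\frac q\eta\log\frac{q+\eta}{q(1+\eta)}+\eta q\log\frac{1+\eta}{\eta}\le0 . \tag{2}$$

*Proof.* See Section S1.5.

Numerically, the largest $\eta$ satisfying (2) is about $0.36$. For any larger margin, a chain of trials meeting it can lead from any survival curve to any other.

### 2.3 Hypothesis Testing

We now drop the restriction to ranks. A test is any measurable function $\varphi$ of the data with values in $[0,1]$. Write $\beta(F,G)$ for its rejection probability, and fix $\alpha\in(0,1)$.

**Definition 3.** A test is *coherent at level $\alpha$* if, for some coherent criterion, $\beta(F,G)\le\alpha$ whenever $G\not\succ F$. Its *guaranteed power* against $R\in\Gamma$ is

$$\underline\beta(R)=\inf_{F\in\mathcal F}\beta(F,R\circ F).$$

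Equivalently, a test is coherent if the criterion $\beta(F,G)>\alpha$ is coherent. The power of a rank test depends only on $R$, and so equals its guaranteed power.

**Theorem 2 (Quantile tests form a complete class).** Let $n_1,n_2$ be arbitrary, and let $\varphi$ be coherent at level $\alpha$. Then there are a number $p\in(0,1)$ and a rank test with power function $\bar\beta$ such that

1. the rank test has level $\alpha$ for the hypothesis $G^{-1}(p)\le F^{-1}(p)$, or for the hypothesis $G^{-1}(p)\ge F^{-1}(p)$;
2. $\bar\beta(R)\ge\underline\beta(R)$ for every $R\in\Gamma$.

*Proof.* See Section S1.2.

Every test with property 1 is itself coherent. In terms of guaranteed power, therefore, no choice of estimand improves on quantiles. The same $p$ serves all alternatives, which has the following consequence.

**Corollary 1.** Let $R_E\in\Gamma$ be the identity on $[1/2,1)$, and let $R_L\in\Gamma$ be the identity on $(0,1/2]$. Every test that is coherent at level $\alpha$ satisfies

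$$\min\{\underline\beta(R_E),\underline\beta(R_L)\}\le\alpha .$$

*Proof.* One of $R_E,R_L$ fixes the number $p$ of Theorem 2. It then belongs to both hypotheses in property 1. ∎

Here $R_E$ describes curves that differ only before the median, and $R_L$ curves that differ only after it. The conclusion holds however large the two effects and the samples are.

### 2.4 Asymptotics

Many tests are valid only asymptotically and only over regular families of distributions. The same restriction applies to them. Fix any $F_\circ\in\mathcal F$. For $M>2$, let $\mathcal F_M$ consist of all $g\circ F_\circ$ with $g\in\Gamma_c$ such that

$$g=\mathrm{id}\ \text{ outside }[1/M,\,1-1/M],\qquad 1/M\le g'\le M,\qquad |g''|\le M .$$

Assume $n_1/N\to\lambda\in(0,1)$. Put $\kappa=\sqrt{\lambda(1-\lambda)}$ and $z=\Phi^{-1}(1-\alpha)$.

Let $\mathbb H$ be the Hilbert space of absolutely continuous functions $h$ on $[0,1]$ with $h(0)=h(1)=0$ and $\|h\|^2=\int_0^1h'^2<\infty$. A sequence $R_N\in\Gamma$ has *direction* $h\in\mathbb H$ if

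$$\sqrt N\left(\sqrt{R_N'}-1\right)\longrightarrow-h'/2\quad\text{in }L^2(0,1).$$

Then $R_N=\mathrm{id}-h/\sqrt N+o(N^{-1/2})$ uniformly, so $h$ is the scaled gain in survival probability. A hazard ratio $1-\gamma/\sqrt N$ has direction $\gamma h_{\rm PH}$, where

$$h_{\rm PH}(u)=-(1-u)\log(1-u),\qquad \|h_{\rm PH}\|=1 .$$

Take any nonempty family of sequences $R_{j,N}$ with directions $h_j$, and numbers $b_j>0$. We ask for a coherent criterion and tests with power functions $\beta_N$ such that

$$\limsup_N\ \sup\{\beta_N(F,G):F,G\in\mathcal F_M,\ G\not\succ F\}\le\alpha, \tag{3}$$

$$\liminf_N\ \inf_{F\in\mathcal F_M}\beta_N(F,R_{j,N}\circ F)\ge\Phi(\kappa b_j-z)\quad\text{for every }j. \tag{4}$$

**Theorem 3 (Exact local power region).** Suppose that there are $p\in(0,1)$ and $\sigma\in\{-1,1\}$ with

$$\sigma h_j(p)\ge b_j\sqrt{p(1-p)}\quad\text{for every }j. \tag{5}$$

Then a Wald test for the $p$-quantile satisfies (3) and (4) for every $M$.

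If there are no such $p$ and $\sigma$, then there is an $M$ for which no coherent criterion and no sequence of tests satisfy both (3) and (4). This $M$ depends only on $(h_j,b_j)_j$ and $\lambda$. The conclusion persists if the criterion may depend on $N$.

*Proof.* See Section S1.3.

### 2.5 Summaries under Censoring

A *smooth path* is a jointly smooth family $(g_s)_{0\le s\le T}$ in $\Gamma_c$, with $T>0$, whose members equal the identity outside a common compact interval. Its *velocity* $v_s\in C_c^\infty(0,1)$ is defined by

$$\partial_sg_s=-v_s\circ g_s .$$

Along $F_s=g_s\circ F$, the log-hazard at time $t$ decreases at the rate $(Lv_s)(F_s(t))$, where

$$Lv(u)=v'(u)+\frac{v(u)}{1-u}.$$

Let $\Lambda_F=-\log S_F$. We call a summary $\mu:\mathcal F\to\mathbb R$ *differentiable* if there are functions $\omega_F$ with $\int\omega_F^2S_F^{-1}\,d\Lambda_F<\infty$ such that, along all these paths,

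$$\frac d{ds}\mu(F_s)=\int\omega_{F_s}\,(Lv_s)(F_s)\,d\Lambda_{F_s}. \tag{6}$$

Let the two arms be censored independently, with distributions $K$ and $J$, and put

$$w=\left(\frac{1-\lambda}{S_K}+\frac\lambda{S_J}\right)^{-1}.$$

We assume that $w(0)=1$ and that $w$ is positive and continuously differentiable on $[0,\tau_0)$. If $\tau_0<\infty$, we also assume $w(\tau_0-)=0$. The usual efficacy formulas for Kaplan–Meier functionals and for the log-rank test (Gill 1980) give the relative efficiency under proportional hazards as

$$\operatorname{eff}_w(\mu,F)=\frac{\left(\int\omega_F\,d\Lambda_F\right)^2}{\int w\,dF\;\int\omega_F^2\,(wS_F)^{-1}\,d\Lambda_F}. \tag{7}$$

We take (7) as the definition, with value $0$ if the last integral is $0$ or infinite. Let

$$e^*=\max_{x>0}\frac{x^2}{e^x-1}\approx0.648,$$

and let $c\approx1.793$ be the positive root of $e^c=1+c+c^2$.

**Theorem 4 (Efficiency under censoring).**

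1. Every differentiable summary, even one chosen with knowledge of $w$, satisfies $\inf_{F\in\mathcal F}\operatorname{eff}_w(\mu,F)\le e^*$.
2. Let $\mu_w(F)$ be the unique $t\in(0,\tau_0)$ with
$$\int_0^tw\,d\Lambda_F=c\,w(t). \tag{8}$$
Then $\mu_w$ is differentiable, and $\operatorname{eff}_w(\mu_w,F)\ge c/(1+c)\approx0.642$ for every $F\in\mathcal F$.

*Proof.* See Section S1.4.

Without censoring, $\mu_w$ is an ordinary quantile. Under censoring it moves earlier and always stays within the observable period. It is a coherent summary across trials as long as the same $w$ is used in (8).

## 3 Examples

Against a direction $h$, the optimal linear rank test has limiting power $\Phi(\kappa\|h\|-z)$ at every baseline. A guarantee $\Phi(\kappa b-z)$ therefore corresponds to efficiency $b^2/\|h\|^2$. By Theorem 3, the largest efficiency that coherent tests can guarantee simultaneously against nonnegative directions $h_j\neq0$ is

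$$\max_{0<p<1}\ \inf_j\ \frac{h_j(p)^2}{p(1-p)\|h_j\|^2}.$$

| Alternatives | Directions | Best $p$ | Guaranteed efficiency |
|---|---|---|---|
| Proportional hazards | $h_{\rm PH}$ | $0.797$ | $e^*\approx0.648$ |
| Proportional odds | $u(1-u)$ | $1/2$ | $3/4$ |
| Short-term and long-term effects | $u(1-u)$ and $h_{\rm PH}(u)-u(1-u)$ | $0.797$ | $3e^*/4\approx0.486$ |
| Purely early and purely late effects | supported in $[0,\frac12]$ and in $[\frac12,1]$ | any | $0$ |

In the first row we maximize $e(p)=(1-p)\log^2(1-p)/p$. This function increases up to the positive root $p^*$ of $-\log(1-p)=2p$ and then decreases. The value $e^*$ is familiar as the efficiency of the best single order statistic for an exponential scale (Harter 1961). Theorem 3 shows that it is the ceiling for all coherent tests. To guarantee the power of the log-rank test, they need about $54\%$ more patients. Even the efficiency $3/4$ of the Mann–Whitney test is out of their reach.

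The third row uses the two local directions of the model of Yang and Prentice (2005), each with squared norm $1/3$. The two efficiencies at $p$ are

$$3p(1-p)\qquad\text{and}\qquad 3e(p)\left\{1+\frac{p}{\log(1-p)}\right\}^2 .$$

The first decreases on $(p^*,1)$, the second increases on $(0,p^*)$, and both equal $3e^*/4$ at $p^*$.

## 4 Discussion

Power that is uniform over baselines and an interpretation that has no cycles can be combined only as far as a single quantile allows. This explains a real advantage of pairwise effects: no summary of the separate arms can reproduce their uniform sensitivity to both early and late benefits. It also limits their use, since requiring both effects to be favorable prevents cycles only at the large margins of Proposition 1. Rank tests remain valid for the hypothesis $F=G$. The results concern reading a rejection as a ranking.

The bounds are worst-case statements. A summary may be nearly efficient over a narrow class of baselines, for example when events are rare, and we have not quantified how large $M$ must be in Theorem 3. Under censoring we have located the optimal guarantee between $c/(1+c)$ and $e^*$, but have not closed this gap of about $0.006$.

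---

# Supplementary Material

## S1 Proofs

Within $\Gamma$ we write $fg$ for $f\circ g$. The first lemma shows that freedom in the extreme tails, together with the ability to move each quantile in both directions, generates every effect curve.

**Lemma S1.** Let $\Gamma_*$ be $\Gamma$ or $\Gamma_c$, and let $\Sigma\subset\Gamma_*$ be closed under composition. Suppose that

(a) for every $p\in(0,1)$ there are $f_1,f_2\in\Sigma$ with $f_1(p)<p<f_2(p)$;

(b) there are $g\in\Sigma$ and $\delta\in(0,1/2)$ such that $gk\in\Sigma$ whenever $k\in\Gamma_*$ is the identity on $[\delta,1)$ or on $(0,1-\delta]$.

Then $\Sigma=\Gamma_*$.

*Proof.* Fix $x\in(0,1)$ and let $p=\inf\{f(x):f\in\Sigma\}$. If $p>0$, then (a) gives an element of $\Sigma$ that maps a neighborhood of $p$ below $p$. This contradicts the definition of $p$. Hence the infimum is $0$, and likewise the supremum is $1$.

Taking $x=g(1-\delta)$, choose $a\in\Sigma$ so that $b=ag$ satisfies $b(1-\delta)<\delta$. Let $f\in\Gamma_*$ be any map with $f(1-\delta)<\delta$. Then both $f^{-1}(\delta)$ and $b^{-1}(\delta)$ exceed $1-\delta$. Consider the two partial maps

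$$k_1=\mathrm{id}\ \text{ on }(0,1-\delta],\qquad k_1=b^{-1}f\ \text{ on }[f^{-1}(\delta),1).$$

Their domains are separated by an open gap, and so are their ranges. Interpolating the derivative across the gap extends them to an element $k_1\in\Gamma_*$. The map $k_2=fk_1^{-1}b^{-1}\in\Gamma_*$ is the identity on $[\delta,1)$. Since $f=k_2bk_1$, condition (b) gives

$$gf=(gk_2)\,a\,(gk_1)\in\Sigma .$$

Thus $\Sigma$ contains every element of $\Gamma_*$ that maps $1-\delta$ below $g(\delta)$. By the mirror argument, it contains every element that maps $\delta$ above $g(1-\delta)$.

Now let $f\in\Gamma_*$ be arbitrary. Choose $k\in\Gamma_c$ with

$$k(1-\delta)<g(\delta)\qquad\text{and}\qquad k\big(f^{-1}(g(1-\delta))\big)<\delta .$$

Then $k\in\Sigma$ and $fk^{-1}\in\Sigma$, so $f\in\Sigma$. ∎

**Lemma S2.** Let $\mathcal B$ be a family of open balls in $\mathbb H$. Suppose that, for every $p\in(0,1)$, their union contains a function that is negative at $p$ and one that is positive at $p$. Then there is a closed path in $\Gamma_c$, made of finitely many smooth paths, such that the velocity of each piece stays in one ball of $\mathcal B$.

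*Proof.* Call a finite concatenation of such pieces admissible. Let $\Sigma$ be the set of endpoints of admissible paths that start at the identity. Composition on the right with a fixed map does not change velocities, so $\Sigma$ is closed under composition. We verify the conditions of Lemma S1, which will give $\mathrm{id}\in\Sigma$.

The space $C_c^\infty(0,1)$ is dense in $\mathbb H$, and evaluation at $p$ is continuous. The two functions in the hypothesis can therefore be taken in $C_c^\infty(0,1)$. Their flows move $p$ in opposite directions, which proves (a).

For (b), fix $v\in C_c^\infty(0,1)$ in some ball $B\in\mathcal B$. Let $(g_s)_{0\le s\le1}$ be the path from the identity with constant velocity $v$. Let $k\in\Gamma_c$ be the identity outside an interval $I$ of length $\delta$, and put

$$k_s=(1-r_s)\,\mathrm{id}+r_sk,\qquad r_s=\sin^2(\pi s/2).$$

This is a smooth path from the identity to $k$. Denote its velocity by $\zeta_s$. We have $\dot r_s^2=\pi^2r_s(1-r_s)$ and $\int_Ik'=\delta$. A change of variables gives, for $0<s<1$,

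$$\|\zeta_s\|^2=\dot r_s^2\int_I\frac{(k'-1)^2}{1-r_s+r_sk'}\le\dot r_s^2\int_I\left(\frac{k'}{r_s}+\frac1{1-r_s}\right)=\pi^2\delta .$$

The inequality follows by treating $k'\ge1$ and $k'<1$ separately. Also $\zeta_0=\zeta_1=0$. The bound does not depend on $k$.

The path $g_sk_s$ has velocity

$$v+(g_s'\cdot\zeta_s)\circ g_s^{-1}.$$

The linear maps $\zeta\mapsto(g_s'\cdot\zeta)\circ g_s^{-1}$ are bounded on $\mathbb H$, uniformly in $s\in[0,1]$. Hence, for some $\delta>0$ that depends only on $v$ and $B$, this velocity stays in $B$ for all such $k$. So $g_1k\in\Sigma$, which proves (b). ∎

We will apply Lemma S2 through the identity

$$\sup\{v(p):\|v\|\le1\}=\sqrt{p(1-p)}, \tag{S1}$$

which follows from $v(p)=\int_0^1(\mathbf 1_{[0,p]}-p)\,v'$.

**Lemma S3.** For every test with power function $\beta$, there are a rank test with power function $\bar\beta$ and a sequence $F^{(m)}\in\mathcal F$ such that

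$$\beta\big(f\circ F^{(m)},\,g\circ F^{(m)}\big)\longrightarrow\bar\beta(gf^{-1})\qquad\text{for all }f,g\in\Gamma .$$

*Proof.* For distinct positive integers $i_1,\dots,i_N$, put

$$\tilde\varphi(i_1,\dots,i_N)=\mathbb E\,\varphi(i_1+V_1,\dots,i_N+V_N),$$

where the $V_l$ are independent and uniform on $(0,1)$. Fix $m\ge N$. Color each $N$-element set of integers by the list of values of $\lfloor m\tilde\varphi\rfloor$ on its $N!$ arrangements.

Ramsey's (1930) theorem states that, for any finite coloring of the $N$-element subsets of $\mathbb N$, some infinite set has all its $N$-element subsets of one color. We thus obtain integers $a_1<\dots<a_m$ and a rank test $\bar\varphi_m$ with $|\tilde\varphi-\bar\varphi_m|\le1/m$ on all tuples of distinct $a_i$. Rank tests form the compact set $[0,1]^{N!}$, so $\bar\varphi_m\to\bar\varphi$ along a subsequence.

Let $\nu_i$ be the uniform law on $(a_i,a_i+1)$. Choose $F^{(m)}\in\mathcal F$ close to $m^{-1}\sum_i\nu_i$ in total variation. If it is close enough, then for each $i$ its conditional law between the quantiles of order $(i-1)/m$ and $i/m$ is within $1/m$ of $\nu_i$.

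For $f\in\Gamma$, let $f_m$ be its linear interpolant on the grid $\{i/m\}$, with $f(0)=0$ and $f(1)=1$. The total variation distance between $f\circ F^{(m)}$ and

$$\sum_{i=1}^m\{f(i/m)-f((i-1)/m)\}\,\nu_i \tag{S2}$$

is at most $\int|f'-f_m'|+1/m$. This tends to zero because $f'\in L^1$.

An observation from (S2) can be written as $a_{\lceil mW\rceil}+V$, where $W$ has distribution function $f$. The same holds for $g$. With probability tending to one, the $N$ indices $\lceil mW_l\rceil$ are distinct and have the same order as the $W_l$. The rejection probability therefore converges to that of $\bar\varphi$ for samples from $f$ and $g$, which is $\bar\beta(gf^{-1})$. ∎

**Lemma S4.**

(a) Let $A_N,B_N,\tilde A_N,\tilde B_N\in\Gamma$ have directions $a,b,\tilde a,\tilde b$. Suppose that a sequence of tests has upper limiting rejection probability at most $\alpha$ for samples from $(A_N,B_N)$. Then its upper limiting power at $(\tilde A_N,\tilde B_N)$ is at most $\Phi(D-z)$, where

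$$D^2=\lambda\|\tilde a-a\|^2+(1-\lambda)\|\tilde b-b\|^2 .$$

(b) Let $R_N$ have direction $h$, and let $\chi_N=\mathrm{id}-d/\sqrt N$ with $d\in C_c^\infty(0,1)$. Then $R_N\chi_N$ has direction $h+d$.

*Proof.* (a) Consider a sample of size $n$ with $n/N$ converging to a positive limit. By Lemma 3.10.11 of van der Vaart and Wellner (1996), a sequence with direction $a$ has log-likelihood ratio

$$-N^{-1/2}\sum_{i=1}^na'(W_i)-\frac n{2N}\|a\|^2+o_P(1)$$

with respect to uniform sampling. All four sequences are thus mutually contiguous with uniform sampling. By Le Cam's third lemma, the log-likelihood ratio of the second pair to the first converges to $\mathcal N(-D^2/2,D^2)$ under the first. The Neyman–Pearson lemma gives the bound.

(b) The operators $\mathcal U_N\xi=(\xi\circ\chi_N)\sqrt{\chi_N'}$ are isometries of $L^2(0,1)$ and converge strongly to the identity. Hence

$$\sqrt N\left(\sqrt{(R_N\chi_N)'}-1\right)=\mathcal U_N\left[\sqrt N\left(\sqrt{R_N'}-1\right)\right]+\sqrt N\left(\sqrt{\chi_N'}-1\right)\longrightarrow-\frac{h'+d'}2 .\qquad∎$$

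**Lemma S5.** Let $\bar w$ be continuous and nonincreasing on $[0,\ell]$, with $\bar w(\ell)=1$ and $\int_0^\ell\bar w=c$, where $e^c=1+c+c^2$ and $c>0$. Then

$$\left(\int_0^\ell\bar w(x)e^{-x}\,dx+e^{-\ell}\right)\int_0^\ell\bar w(x)e^x\,dx\le c(1+c).$$

*Proof.* Write $\bar w(x)=1+\nu((x,\ell])$ for a finite measure $\nu$ on $(0,\ell]$, so that $\int y\,\nu(dy)=c-\ell$. The functions $E_\pm(y)=\int_0^1e^{\pm ry}\,dr$ are convex, with $E_\pm(0)=1$. Bounding them by their chords on $[0,\ell]$ gives

$$\int_0^\ell\bar w(x)e^{\pm x}\,dx=\ell E_\pm(\ell)+\int yE_\pm(y)\,\nu(dy)\le c-a+aE_\pm(\ell),$$

where $a=\ell+\ell^{-1}\int y^2\,\nu(dy)\in[\ell,c]$. The product in the lemma is therefore at most $\Pi(\ell)$, where

$$\Pi(y)=\{c-a+aE_-(y)+e^{-y}\}\,\{c-a+aE_+(y)\}.$$

For this fixed $a$, the function $\Pi$ is a nonnegative mixture of exponentials, so it is convex. Thus $\Pi(\ell)\le\max\{\Pi(0),\Pi(a)\}$. Here $\Pi(0)=c(1+c)$ and $\Pi(a)=Q(a)$, with

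$$Q(x)=(1+c-x)(c-x+e^x-1),\qquad Q'(x)=(c-x)(e^x-2).$$

On $[0,c]$ the function $Q$ first decreases and then increases. Its endpoint values are $c(1+c)$ and $e^c-1$, and these are equal. ∎

### S1.1 Proof of Theorem 1

An anchored criterion moves one quantile strictly in one direction at every step. It is therefore coherent, and the two cases exclude each other.

Suppose that the criterion is not anchored. Let $\mathcal R\subset\Gamma$ be the set of accepted effect curves. By stability, $\mathcal R$ is open in total variation when its elements are viewed as distribution functions on $(0,1)$.

For each $p$, the set $\mathcal R$ contains a curve with $R(p)\le p$ and a curve with $R(p)\ge p$. Replacing each by $(1-\varepsilon)R+\varepsilon\tilde R$, for a suitable $\tilde R\in\Gamma$ and small $\varepsilon$, makes the inequalities strict. The set $\Sigma$ of finite compositions of elements of $\mathcal R$ thus satisfies (a) of Lemma S1.

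Fix $g\in\mathcal R$. For $k$ as in (b), the total variation distance between $gk$ and $g$ is at most $\max\{g(\delta),1-g(1-\delta)\}$. So (b) holds for small $\delta$, and $\Sigma=\Gamma$.

Given $F,G\in\mathcal F$, write $G\circ F^{-1}=R_m\cdots R_1$ with $R_i\in\mathcal R$. Then $F_0=F$ and $F_i=R_i\circ F_{i-1}$ define a chain from $F$ to $G$. ∎

### S1.2 Proof of Theorem 2

Take the rank test of Lemma S3. With $f=\mathrm{id}$ and $g=R$, that lemma gives $\bar\beta(R)\ge\underline\beta(R)$.

Consider the criterion $\bar\beta(G\circ F^{-1})>\alpha$. It is rank-based. It is also stable, because changing $G$ by $\varepsilon$ in total variation changes the power by at most $n_2\varepsilon$.

Suppose that it has a cycle. Then there are $f_0,\dots,f_r=f_0$ in $\Gamma$ with $\bar\beta(f_if_{i-1}^{-1})>\alpha$ for all $i$. By Lemma S3, for large $m$,

$$\beta\big(f_{i-1}\circ F^{(m)},\,f_i\circ F^{(m)}\big)>\alpha,\qquad i=1,\dots,r .$$

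This contradicts the coherence of $\varphi$. The criterion is therefore coherent, and by Theorem 1 it is anchored at some $p$. This is property 1. ∎

### S1.3 Proof of Theorem 3

*Attainability.* Suppose that (5) holds. Let $G\succ F$ mean $\sigma\{G^{-1}(p)-F^{-1}(p)\}>0$. Let $\hat Q_1,\hat Q_2$ be the empirical quantile functions, and let $\hat q_i$ be their difference quotients over $[p-N^{-1/4},\,p+N^{-1/4}]$. Reject when $\sigma Z_N>z$, where

$$Z_N=\frac{\hat Q_2(p)-\hat Q_1(p)}{\sqrt{p(1-p)\,(\hat q_1^2/n_1+\hat q_2^2/n_2)}} .$$

Near $p$, the quantile functions of the members of $\mathcal F_M$ have derivatives that are uniformly Lipschitz and bounded away from $0$ and $\infty$. Take any sequence of pairs from $\mathcal F_M$, with quantile functions $Q_1,Q_2$. Represent the samples through uniform variables with empirical distribution functions $\mathbb U_1,\mathbb U_2$. The usual expansion of uniform order statistics gives

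$$\hat Q_i(p)-Q_i(p)=-Q_i'(p)\{\mathbb U_i(p)-p\}+o_P(N^{-1/2}),\qquad \hat q_i/Q_i'(p)\overset{P}{\longrightarrow}1 .$$

This proves (3). If both arms have the same distribution $F_N\in\mathcal F_M$, then

$$Z_N=\frac{\kappa\sqrt N\,\{\mathbb U_1(p)-\mathbb U_2(p)\}}{\sqrt{p(1-p)}}+o_P(1).$$

By contiguity this expansion persists under $(F_N,R_{j,N}\circ F_N)$, with both samples still transformed by $F_N$. The mean of $\mathbb U_2(p)$ is then $R_{j,N}(p)$. Hence $Z_N$ converges to a normal law with variance $1$ and mean $\kappa h_j(p)/\sqrt{p(1-p)}$. Together with (5), this proves (4).

*Impossibility.* Suppose that (5) fails for all $p$ and $\sigma$. For each $p$ there is then an index with $h_j(p)<b_j\sqrt{p(1-p)}$, and an index with $h_j(p)>-b_j\sqrt{p(1-p)}$. By (S1), the balls $\{v:\|v-h_j\|<b_j\}$ satisfy the hypothesis of Lemma S2. Let $(g_s)$ be the resulting closed path, and put $F_s=g_s\circ F_\circ$.

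Only finitely many indices $j$ are used, and the velocities on each piece form a compact subset of the corresponding ball. We can therefore choose $\tilde h_j\in C_c^\infty(0,1)$ such that, on every piece with index $j$,

$$\kappa\|v_s-\tilde h_j\|+\|h_j-\tilde h_j\|<\kappa b_j . \tag{S3}$$

Choose $M$ so large that all $g_s$ satisfy the conditions defining $\mathcal F_{M/2}$, and all $\tilde h_j$ are supported in $[1/M,1-1/M]$.

Let a coherent criterion and tests satisfying (3) be given. Divide each piece, of duration $T$ say, into $\lceil T\sqrt N\rceil$ equal steps. Since the path is closed, coherence forces a step from some $s_N$ to $s_N+\Delta_N$ with

$$F_{s_N+\Delta_N}\not\succ F_{s_N}.$$

By (3), the upper limit of the rejection probabilities at these pairs is at most $\alpha$. Pass to a subsequence along which the steps lie in one piece, with index $j$, and $s_N$ converges. Let $v$ be the velocity of that piece at the limit point. Put

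$$d=v-\tilde h_j,\qquad \chi_N=\mathrm{id}-(1-\lambda)d/\sqrt N,\qquad \tilde F_N=\chi_N\circ F_{s_N}.$$

Then $\tilde F_N\in\mathcal F_M$ for large $N$.

Transform all observations by $F_{s_N}$. The null pair $(F_{s_N},F_{s_N+\Delta_N})$ becomes $(\mathrm{id},\,g_{s_N+\Delta_N}g_{s_N}^{-1})$. Since $\sqrt N\Delta_N\to1$, its directions are $(0,v)$. The alternative $(\tilde F_N,R_{j,N}\circ\tilde F_N)$ becomes $(\chi_N,R_{j,N}\chi_N)$. By Lemma S4(b), its directions are $\big((1-\lambda)d,\ (1-\lambda)d+h_j\big)$. The difference between the two pairs of directions is

$$\big((1-\lambda)d,\,-\lambda d\big)+\big(0,\,h_j-\tilde h_j\big).$$

By (S3), the distance in Lemma S4(a) satisfies

$$D\le\kappa\|d\|+\|h_j-\tilde h_j\|<\kappa b_j .$$

Along the subsequence, the upper limit of the power at the baselines $\tilde F_N$ is thus at most $\Phi(D-z)<\Phi(\kappa b_j-z)$. So (4) fails. Coherence was used separately for each $N$, so the criterion may depend on $N$. ∎

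### S1.4 Proof of Theorem 4

*Part 1.* We have $Lh_{\rm PH}=1$. Moreover,

$$(Lv)^2=v'^2+\left(\frac{v^2}{1-u}\right)',$$

and $v(u)^2/(1-u)\to0$ as $u\uparrow1$ for $v\in\mathbb H$. Hence $\int(Lv)^2=\|v\|^2$, which is the identity of Efron and Johnstone (1990).

Fix $b>\sqrt{e^*}$. Since $h_{\rm PH}(p)^2\le e^*p(1-p)$ for all $p$, Lemma S2 applies to the single ball $\{v:\|v-h_{\rm PH}\|<b\}$. Let $(g_s)$ be the closed path, and put $F_s=g_s\circ F_\circ$. The path $(g_s)$ does not depend on $F_\circ$.

The continuous function $s\mapsto\mu(F_s)$ attains its maximum at some member $F$ of the loop. There the incoming derivative is nonnegative and the outgoing derivative is nonpositive. By (6), some convex combination $v$ of the two velocities satisfies

$$\int\omega_F\,(Lv)(F)\,d\Lambda_F=0 .$$

The Cauchy–Schwarz inequality, applied to $\int\omega_F\{1-(Lv)(F)\}\,d\Lambda_F$, now gives

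$$\operatorname{eff}_w(\mu,F)\le\frac{\int w\,\{1-(Lv)(F)\}^2\,dF}{\int w\,dF}. \tag{S4}$$

Since the ball is convex, $\int\{1-(Lv)(F)\}^2\,dF=\|h_{\rm PH}-v\|^2<b^2$.

Fix any $t_0\in(0,\tau_0)$, and let $F_\circ$ converge weakly to the point mass at $t_0$. The functions $Lv_s$ and $g_s'$ are uniformly bounded along the loop. In particular, $\int|w-w(t_0)|\,dF_s\to0$ uniformly in $s$. The upper limit of the right side of (S4) is therefore at most $b^2$. Letting $b\downarrow\sqrt{e^*}$ proves part 1.

*Part 2.* The function $t\mapsto\int_0^tw\,d\Lambda_F/w(t)$ is continuous and strictly increasing on $[0,\tau_0)$, and it starts at $0$. It tends to infinity: it is at least $\Lambda_F(t)$, which suffices if $\tau_0=\infty$, and otherwise $w(t)\to0$. So (8) has a unique root $t=\mu_w(F)$. The implicit function theorem gives (6) with

$$\omega_F=\frac{w\,\mathbf 1_{(0,t]}}{w(t)\Lambda_F'(t)-c\,w'(t)},$$

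where the denominator is positive.

Put $\ell=\Lambda_F(t)$ and $\bar w(x)=w(\Lambda_F^{-1}(x))/w(t)$. Then $\int_0^\ell\bar w=c$, and (7) becomes

$$\operatorname{eff}_w(\mu_w,F)=\frac{c^2}{\int_0^\infty\bar w(x)e^{-x}\,dx\;\int_0^\ell\bar w(x)e^x\,dx}.$$

Since $\bar w\le1$ beyond $\ell$, Lemma S5 bounds the denominator by $c(1+c)$. ∎

### S1.5 Proofs of Propositions 1 and 2

*Proposition 1.* The criterion is rank-based. It is stable because $P=R^{-1}$ and $\int|R^{-1}-\tilde R^{-1}|=\int|R-\tilde R|$.

If $F(t)=y$ and $G(t)=u$, then $P(u)=y$. Every such $P$ lies below the step function $y\mathbf 1_{(0,u]}+\mathbf 1_{(u,1)}$. This step function is an $L^1$ limit of elements of $\Gamma$ that pass through $(u,y)$. Its early and late effects are

$$\big(1-2u(1-y),\ 1\big)\quad\text{if }u\le1/2,\qquad \big(y,\ 1-(2u-1)(1-y)\big)\quad\text{if }u>1/2 .$$

Hence, from any $F$ with $F(t)=y$, one step can lead to the value $u$ exactly when $y>\rho(u)$. The function $\rho$ is continuous, nondecreasing and smaller than $1$. The statement for $m$ steps follows by induction.

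The criterion accepts proportional hazards with a small ratio, so it cannot force a quantile to decrease. It forces the $p$-quantile to increase exactly when $\rho(p)\ge p$. For $p\le1/2$ this means $1-a\le2p(1-p)$. For $p>1/2$ it means $a\ge p$ or $1-b\le(2p-1)(1-p)$. Some $p$ satisfies one of these conditions if and only if $a\ge1/2$ or $b\ge7/8$. Theorem 1 completes the proof. ∎

*Proposition 2.* Parametrize the curve $(x,y)=(S_F,S_G)$ by $r=x+y\in[0,2]$. The left side of (1) becomes

$$I_\eta=\int_0^2\frac{\eta\,y(r)}{r-y(r)+\eta\,y(r)}\,dr .$$

This is strictly increasing in $\eta$, so the criterion reads $I_\eta>1$. It is rank-based, and it is stable by dominated convergence. As above, it cannot force a quantile to decrease.

Suppose that the quantile of order $1-q$ is not increased. Then every point of the curve has $x\ge q$ or $y\le q$, so

$$y(r)\le\min\{1,\ r,\ \max(q,\,r-q)\}.$$

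The integrand increases with $y(r)$. Thus $I_\eta$ is at most its value on the staircase through

$$(1,1),\quad(q,1),\quad(q,q),\quad(0,q),\quad(0,0).$$

This value is approached by smooth curves through $(q,q)$. Integration along the four segments shows that it equals $1$ plus the left side of (2). The criterion is therefore anchored at $1-q$ exactly when (2) holds, and Theorem 1 applies. ∎
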